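\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Yh}{\widehat{Y}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dbr}{\Delta_{\mathrm{BR}}}
\newcommand{\dpgap}{\Delta_{\mathrm{DP}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\djs}{d_{\mathrm{JS}}}
\newcommand{\opt}{\mathrm{OPT}}

\title{The Fairness--Accuracy Tradeoff from One Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automated decisions are often required to be independent of a protected attribute, and this requirement costs accuracy. Zhao and Gordon showed that, under it, the error rates on two groups add up to at least the difference of their base rates. We prove this theorem with a single union bound. The label guesses group membership better than chance and a fair prediction does not, so the two must sometimes differ. The proof uses no distance between distributions, and it identifies the case of equality. Guessing from a list gives the theorem for many groups and classes, together with a closed form for its TV-Barycenter bound. Guessing with bounded stakes gives the Jensen--Shannon and Hellinger bounds for approximately fair representations, with better constants and without the metric property of either distance.
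\end{abstract}

\section{Introduction}

When a classifier decides on loans, jobs or admissions, a common demand is that it accept every demographic group at the same rate. This demand, called demographic parity, conflicts with accuracy whenever the true rates differ \citep{kamiran2010,zliobaite2015}. The main theorem of \citet{zhao2022} measures the conflict: the two group-wise errors of a fair classifier sum to at least the difference of the base rates.

The published proof is geometric. It considers four distributions, those of the label and of the prediction in each group, links them by triangle inequalities for total variation, and applies a lemma in each group to convert distance into error. The same plan, run with the Jensen--Shannon distance, handles approximate fairness, and there it rests on the nontrivial fact that this distance is a metric \citep{endres2003}. This leaves three questions:
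\begin{enumerate}
\item[\textbf{Q1}] Can the lower bound be proved without comparing distributions?
\item[\textbf{Q2}] Does such a proof tell us which classifiers attain the bound?
\item[\textbf{Q3}] Does it extend to many groups and to approximate fairness?
\end{enumerate}

We answer all three by treating the label as an adversary that tries to guess the protected attribute. The main theorem then follows from one inclusion of events (Section~\ref{sec:binary}). The remaining sections show that no strength is lost: we recover every lower bound of \citet{zhao2022} and construct a matching classifier. No result of theirs is used in our proofs.

The two-group theorem already had a short proof, so the room for simplification there is small. We compare our argument with the shortest one we know immediately after giving it. The largest saving in prerequisites comes in Section~\ref{sec:approx}, where the Jensen--Shannon bound is derived from the concavity of the logarithm. The idea of reading a decision as a guess of the group is due to \citet{feldman2015}; Section~\ref{sec:related} lists our other debts.

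\section{Preliminaries}

\subsection{Notation}
Let $X$ be the input, $A$ the protected attribute, $Y$ the label and $\Yh$ the prediction, with joint distribution $\mu$. Outside Section~\ref{sec:multi}, the variables $A$, $Y$ and $\Yh$ take values in $\{0,1\}$. Each group has positive probability, and $\mu_a$ is $\mu$ conditioned on $A=a$. The error on group $a$ is $\err_a:=\mu_a(\Yh\neq Y)$. We give every group unit weight by setting
\[
\nu:=\sum_a\mu_a,\qquad\text{so that}\qquad \eps:=\sum_a\err_a=\nu(\Yh\neq Y).
\]
We write $[n]:=\{1,\dots,n\}$ and $x_+:=\max\{x,0\}$.

\subsection{Group Fairness}
\begin{definition}[Demographic Parity]
The prediction $\Yh$ satisfies \emph{demographic parity}, or is \emph{fair}, if it has the same distribution under every $\mu_a$.
\end{definition}
In the binary case we name the groups so that group $1$ has the higher base rate. The difference of base rates and the parity gap are then
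\[
\dbr:=\mu_1(Y=1)-\mu_0(Y=1)\geq0,\qquad \dpgap:=|\mu_1(\Yh=1)-\mu_0(\Yh=1)|.
\]

\section{The Tradeoff as a Guessing Game}

Our approach starts from a question that does not mention accuracy:
\begin{quote}\itshape
How well can a person's group be guessed from the label, and how well from the prediction?
\end{quote}

\paragraph{A Simple Example}
Suppose the base rates are $30\%$ in group $1$ and $10\%$ in group $0$. Choose a group by a fair coin and draw a person from it. The guess ``$A=Y$'' is right with probability $(0.3+0.9)/2=0.6$. If $\Yh$ is fair, the guess ``$A=\Yh$'' is right with probability $0.5$. The two guesses therefore differ with probability at least $0.1$. This probability is the average of the two error rates, so their sum is at least $0.2$.

\subsection{The Lower Bound for Two Groups}
\label{sec:binary}

\begin{theorem}[\citealp{zhao2022}]
\label{thm:main}
If $\Yh$ satisfies demographic parity, then $\err_0+\err_1\geq\dbr$.
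\end{theorem}

\paragraph{Remark}
We assume nothing about how $\Yh$ is produced. It may be $h(g(X))$ for a representation $g$ and a classifier $h$, as in the original statement. It may also be randomized or depend on $A$.

\begin{corollary}
\label{cor:main}
Let $\Yh$ satisfy demographic parity.
\begin{enumerate}
\item Equality holds in Theorem~\ref{thm:main} if and only if, almost surely, errors occur only where $Y=A$.
\item $\max_a\err_a\geq\dbr/2$, and $\mu(\Yh\neq Y)\geq\dbr\cdot\min_a\mu(A=a)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $Y=A$, then $\Yh=A$ or $\Yh\neq Y$. Hence
\begin{equation}
\label{eq:union}
\underbrace{\nu(Y=A)}_{1+\dbr}\;\leq\;\underbrace{\nu(\Yh=A)}_{1}\;+\;\underbrace{\nu(\Yh\neq Y)}_{\err_0+\err_1},
\end{equation}
where the first two values are the cases $W=Y$ and $W=\Yh$ of
\begin{equation}
\label{eq:guess}
\nu(W=A)=\mu_1(W=1)+1-\mu_0(W=1).\qedhere
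\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The event $\{\Yh=A\neq Y\}$ is counted twice on the right of \eqref{eq:union} and not at all on the left. Every other outcome is counted equally often on both sides. Thus
\[
\err_0+\err_1=\dbr+2\,\nu(\Yh=A\neq Y).
\]
For binary variables this event consists exactly of the errors with $Y\neq A$, which proves the first claim. The second follows from $\max_a\err_a\geq\eps/2$ and $\sum_a\mu(A=a)\err_a\geq\eps\min_a\mu(A=a)$.
\end{proof}

\paragraph{Comparison with Earlier Proofs}
The published proof uses two triangle inequalities and two applications of a lemma bounding total variation by error. The shortest alternative we know, which we regard as folklore, rewrites it in terms of means:
\[
\dbr=\Exp_{\mu_1}[Y-\Yh]+\Exp_{\mu_0}[\Yh-Y]\leq\Exp_{\mu_1}|Y-\Yh|+\Exp_{\mu_0}|\Yh-Y|=\err_0+\err_1.
\]
This version adds and subtracts the common acceptance rate, makes one estimate in each group, and converts absolute loss into error probability. The proof above does none of these things, and its only inequality is the union bound for two events. The gain over the folklore version lies in structure and not in length: restricting \eqref{eq:union} to one group at a time gives back the two estimates. Keeping the groups together is what makes the extensions below direct.

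\subsection{Extension to Many Groups and Many Classes}
\label{sec:multi}

Now let $A\in[n]$ with $n\geq2$, let $Y,\Yh\in[m]$, and put $p_{ij}:=\mu_i(Y=j)$. The TV-Barycenter problem of \citet{zhao2022} is the linear program
\[
\opt:=\min_q F(q),\qquad F(q):=\frac12\sum_{i=1}^n\sum_{j=1}^m|p_{ij}-q_j|,
\]
over probability vectors $q$. For each class $j$, sort $p_{1j},\dots,p_{nj}$ as $v_{1j}\geq\dots\geq v_{nj}$, and let $s_r:=\sum_j v_{rj}$.

\begin{theorem}
\label{thm:multi}
If $\Yh$ satisfies demographic parity, then
\[
\sum_{i=1}^n\err_i\;\geq\;\sum_{r=1}^n(s_r-1)_+\;=\;\opt.
\]
\end{theorem}

\paragraph{Remark}
The bound by $\opt$ is due to \citet{zhao2022}, who did not expect an analytic expression for $n>2$. The guessing game produces such an expression directly. The linear program enters the proof only when we check that the two bounds agree. The minimizer used in that check is known from budget aggregation \citep{freeman2021}.

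\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The $s_r$ are nonincreasing and have average $1$, so there is a $k\in[n-1]$ with $s_k\geq1\geq s_{k+1}$. Allow $k$ guesses: let $L(j)$ consist of the $k$ groups with the largest $p_{ij}$, with ties broken arbitrarily. As before,
\[
\underbrace{\nu(A\in L(Y))}_{s_1+\dots+s_k}\;\leq\;\underbrace{\nu(A\in L(\Yh))}_{k}\;+\;\nu(\Yh\neq Y),
\]
where parity gives $\sum_j\sum_{i\in L(j)}\mu_i(\Yh=j)=k\sum_j\mu_1(\Yh=j)=k$. Hence $\eps\geq\sum_{r\leq k}(s_r-1)=\sum_r(s_r-1)_+$.

It remains to evaluate $\opt$. For a probability vector $q$ we have $\sum_j(p_{ij}-q_j)=0$ for each $i$, so
\[
F(q)=\sum_{i,j}(p_{ij}-q_j)_+=\sum_{r,j}(v_{rj}-q_j)_+\geq\sum_{r\leq k}\sum_j(v_{rj}-q_j)=\sum_{r\leq k}(s_r-1).
\]
Equality holds if $v_{kj}\geq q_j\geq v_{k+1,j}$ for all $j$. Since $s_k\geq1\geq s_{k+1}$, some convex combination of $(v_{kj})_j$ and $(v_{k+1,j})_j$ has sum $1$, and it is such a $q$.
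\end{proof}

\section{An Optimal Fair Classifier from One Coin}

Corollary~\ref{cor:main} says that a classifier attaining the bound may err only where $Y=A$. The answer $1-A$ has exactly this property. We can therefore mix it with a perfect classifier until the guessing advantage disappears.

\begin{theorem}
\label{thm:opt}
Suppose that $Y=h^*(X,A)$ almost surely. Toss an independent coin that shows heads with probability $t:=\dbr/(1+\dbr)$. Output $\Yh=1-A$ on heads and $\Yh=h^*(X,A)$ on tails. Then $\Yh$ satisfies demographic parity and $\err_0+\err_1=\dbr$.
\end{theorem}

\paragraph{Remark}
\citet{zhao2022} prove attainability under the same hypothesis, using a different coin for each group. Their classifier also changes labels only where $Y=A$. Once its parity has been checked, its optimality thus follows from Corollary~\ref{cor:main} with no computation of errors.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
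We have $\Yh=A$ exactly when $Y=A$ and the coin shows tails. So $\nu(\Yh=A)=(1-t)(1+\dbr)=1$, which is demographic parity by \eqref{eq:guess}. We have $\Yh\neq Y$ exactly when $Y=A$ and the coin shows heads. So $\eps=t(1+\dbr)=\dbr$.
\end{proof}

\section{Approximate Fairness via Guessing with Stakes}
\label{sec:approx}

We now drop the parity assumption and let $\Yh=h(Z)$ for a representation $Z=g(X)$. Write $P_a$ and $Q_a$ for the distributions of $Y$ and $Z$ under $\mu_a$. Let $\sigma_a$ be the density of $Q_a$ with respect to $\bar Q:=(Q_0+Q_1)/2$. With $\Exp$ denoting expectation under the probability measure $\nu/2$, the Jensen--Shannon and Hellinger distances are given by
\[
\djs^2(Q_0,Q_1)=\Exp\ln\sigma_A(Z),\qquad H^2(Q_0,Q_1)=1-\int\sqrt{\sigma_0\sigma_1}\,d\bar Q,
\]
and $\dtv(Q_0,Q_1)=\sup_B|Q_0(B)-Q_1(B)|$. The same formulas apply to $P_0,P_1$ with the densities $\rho_a(y):=2P_a(y)/(P_0(y)+P_1(y))$, where we set $\rho_a(y):=1$ if the denominator vanishes.

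\begin{theorem}
\label{thm:approx}
For every $g$ and $h$:
\begin{enumerate}
\item $\err_0+\err_1\geq\dbr-\dpgap\geq\dtv(P_0,P_1)-\dtv(Q_0,Q_1)$.
\item $\err_0+\err_1\geq\big(\djs(P_0,P_1)-\djs(Q_0,Q_1)\big)_+^2$.
\item $\err_0+\err_1\geq\big(H(P_0,P_1)-H(Q_0,Q_1)\big)_+^2$.
\end{enumerate}
\end{theorem}

\paragraph{Remark}
\citet{zhao2022} obtain the last two bounds with an extra factor $1/2$. If the Jensen--Shannon divergence is measured in bits, our constant becomes $\ln2$, which still exceeds $1/2$. Their proof of the second bound combines the metric theorem of \citet{endres2003}, an inequality of \citet{lin1991} and the data processing inequality. Ours invokes none of these. For the third bound their route is already elementary, and what we gain is the constant. It is optimal, as $Y=A$ with a constant $Z$ shows.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Without parity, \eqref{eq:guess} gives $\nu(\Yh=A)\leq1+\dpgap$, so the union bound yields $\eps\geq\dbr-\dpgap$. Moreover $\dbr=\dtv(P_0,P_1)$, and the set $B=h^{-1}(1)$ shows that $\dpgap\leq\dtv(Q_0,Q_1)$. This proves the first bound.

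For the others, let $D$ be $\djs^2$ or $H^2$, and fix a stake $s\in(0,1)$. In place of winning or losing, a player who sees $y$ when the group is $a$ now receives a payoff $u(a,y)$. We will choose $u$ so that
\begin{enumerate}
\item[(i)] its values lie in an interval of length at most $2s/(1-s)$;
\item[(ii)] $\Exp\,u(A,Y)\geq sD(P_0,P_1)$;
\item[(iii)] $\Exp\,u(A,\Yh)\leq D(Q_0,Q_1)$.
\end{enumerate}
The payoffs $u(A,Y)$ and $u(A,\Yh)$ agree outside an event of probability $\eps/2$. By (i), their expectations differ by at most $\eps s/(1-s)$. Using (ii) and (iii) and dividing by $s$, we get
\[
D(P_0,P_1)\leq\frac{D(Q_0,Q_1)}{s}+\frac{\eps}{1-s}.
\]
The infimum of the right side over $s\in(0,1)$ is $\big(\sqrt{D(Q_0,Q_1)}+\sqrt\eps\big)^2$, which gives the claimed bound. It remains to choose $u$.

\emph{Jensen--Shannon.} Take $u(a,y):=\ln(1-s+s\rho_a(y))$. Since $0\leq\rho_a\leq2$, the values lie in an interval of length $\ln\frac{1+s}{1-s}\leq\frac{2s}{1-s}$, which is (i). Concavity gives $u(a,y)\geq s\ln\rho_a(y)$, and hence (ii). For (iii), note that $e^{u(0,y)}+e^{u(1,y)}=2$ and that $\sigma_A(Z)>0$ almost surely. By $\ln x\leq x-1$,
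\[
\Exp\big[u(A,\Yh)-\ln\sigma_A(Z)\big]\leq\Exp\,\frac{e^{u(A,h(Z))}}{\sigma_A(Z)}-1\leq\frac12\int\sum_a e^{u(a,h(z))}\,d\bar Q(z)-1=0.
\]

\emph{Hellinger.} For each $y$, pick a group $b$ with $P_b(y)\geq P_{1-b}(y)$ and an $r\in[0,1]$ with $P_{1-b}(y)=r^2P_b(y)$. Put
\[
\phi_b(y):=1-s+sr,\qquad\phi_{1-b}(y):=1/\phi_b(y),\qquad u(a,y):=1-\phi_a(y).
\]
The $\phi_a$ take values in $[1-s,\frac1{1-s}]$, an interval of length $\frac{s(2-s)}{1-s}$, which gives (i). Next, $r^2/\phi_b(y)\leq(1-s)r^2+sr$, by convexity of $1/x$ when $r>0$ and trivially when $r=0$. Therefore, at each $y$,
\[
P_0\phi_0+P_1\phi_1\leq P_b\big((1-s)(1+r^2)+2sr\big)=(1-s)(P_0+P_1)+2s\sqrt{P_0P_1}.
\]
Summing over $y$ and halving gives $\Exp\,\phi_A(Y)\leq1-sH^2(P_0,P_1)$, which is (ii). Finally, $\phi_0\phi_1=1$, so the AM--GM inequality gives
\[
\Exp\,\phi_A(\Yh)=\frac12\int\sum_a\sigma_a(z)\,\phi_a(h(z))\,d\bar Q(z)\geq\int\sqrt{\sigma_0\sigma_1}\,d\bar Q=1-H^2(Q_0,Q_1),
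\]
which is (iii).
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{The Price of Demographic Parity}
Theorem~\ref{thm:main}, the second part of Corollary~\ref{cor:main}, the bound by $\opt$, attainability for noiseless labels and the original form of Theorem~\ref{thm:approx} are all from \citet{zhao2022}. A linear tradeoff between overall accuracy and the parity gap was found earlier by \citet{kamiran2010}; see also \citet{zliobaite2015}. \citet{zhao2021} carries the triangle-inequality proof over to regression using Wasserstein distances. \citet{xian2023} determine the minimum fair error for randomized, attribute-aware classifiers by optimal transport. Their result accounts for label noise and is in that respect stronger than the bounds considered here.

\paragraph{Fairness as Unpredictability}
Identity \eqref{eq:guess} appears in \citet{feldman2015} as a formula for the balanced error of a decision used to predict the protected attribute. \citet{menon2018} use the same link to express fairness as a cost-sensitive risk, and they relate the tradeoff to the alignment of the label with the attribute. \citet{madras2018} use it to bound the parity gap by the success of an adversary. We apply the identity to the label and to the prediction and compare the two. The comparison is itself a standard device: it is the difference lemma of game-based cryptography \citep{shoup2004}.

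\paragraph{Barycenters and Divergences}
Minimizing total $\ell_1$ distance over the simplex is the welfare maximization problem of budget aggregation. \citet{freeman2021} solve it by a rule that moves through the coordinatewise order statistics until the total is $1$. The value of $\opt$ follows readily from their description, so what we add is its derivation as a guessing advantage. The Jensen--Shannon bound originates in domain adaptation \citep{zhao2019}. Property (iii) is the easy direction of the variational representation of $f$-divergences \citep{nguyen2010}, and our logarithmic payoff is the familiar fractional version of the betting scheme of \citet{kelly1956}.

\section{Discussion and Conclusion}

A fair prediction has no advantage in guessing the group, so it must differ from the label often enough to lose the advantage that the label has. With one guess, this observation is the theorem of Zhao and Gordon. With a list of guesses it is the TV-Barycenter bound, and with stakes it gives the bounds for approximately fair representations. We have not revisited their upper bound on accuracy disparity, which is a separate result. The argument with stakes never uses that the label is binary, so the second and third bounds of Theorem~\ref{thm:approx} hold for any finite set of classes. They also apply to domain adaptation, with the source and target domains in the role of the two groups.

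\end{document}
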